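\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ol}{\overline}

\title{A Sharp Learning Rate Criterion for a Single-Loop Primal SMP Algorithm under Bounded Relative Risk Aversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The deep primal SMP algorithm of Wiedermann (2022) treats constrained utility maximization by alternating one mini-batch step for the adjoint BSDE with one step for the control, so that the BSDE is never solved between two updates of the control. We analyze an idealized form of this training loop. It works with arbitrary progressively measurable processes instead of neural networks, uses a homothetic parametrization of the BSDE integrand and a preconditioned control step, and starts from the exact adjoint of the initial strategy. The relative risk aversion is bounded above by a parameter $b\ge1$ of the algorithm. For deterministic learning rates $\alpha_n,\eta_n\in[0,1]$, we prove that the expected utility converges to the optimum for every such utility function, every closed convex constraint containing $0$ and every Brownian market with finite value if and only if $\sum\alpha_n=\sum\eta_n=\infty$. No relation between the two schedules is needed, and the mini-batches leave no residual error. We also bound the error for every schedule. If the relative risk aversion is at least $a\in(0,1]$ and the rates are constant, the bound contracts by the factor $1-\frac ab\frac{\alpha\eta}{\alpha+\eta}$ per step, whatever the dimension, the horizon, the constraint and the path dependence of the coefficients. If $a$ is the infimum of the relative risk aversion, the bound on the relative error is sharp up to squaring and a constant factor, for every schedule.
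\end{abstract}

\section{Introduction}

An investor who maximizes expected utility under convex constraints in a market with random coefficients faces a difficult control problem. The control enters the diffusion coefficient, the objective need not be concave in the portfolio proportions, and path dependence rules out a finite-dimensional Hamilton--Jacobi--Bellman equation. The stochastic maximum principle (SMP) remains available, see Li and Zheng \cite{LZ}. Building on \cite{DZ,EHJ}, Wiedermann \cite{W} turned it into the deep primal SMP algorithm. Each training step draws a mini-batch of paths, makes one gradient step on the terminal loss of the adjoint BSDE, and makes one gradient step on the Hamiltonian. The support for the algorithm in \cite{W} is numerical. Its learning rates are tuned for each problem, with the control always learning ten times more slowly than the adjoint. This raises the questions of whether such a loop finds the optimum, and of how its two learning rates have to be related.

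Most convergence theorems for iterative methods in stochastic control evaluate the current control exactly before changing it. This is the case for the modified method of successive approximations \cite{KSS} and for the proximal policy gradient methods in \cite{RSZ} and \cite{DZ2}. The first of the latter two has an uncontrolled diffusion coefficient, and the second needs linear dynamics and sufficiently strong convexity. It is also the case for the non-Markovian policy iteration in \cite{PT}, which needs a smallness condition when the volatility is controlled. Closest to our problem is the work of Huh, Kim and Jeong \cite{HKJ} on power utility with a compact constraint in a Markovian factor model. They prove global convergence of exact policy iteration and, under further hypotheses along the iterates, of an adjoint iteration. Schemes in which evaluation and improvement run simultaneously are known as actor--critic methods. Their classical analysis separates the two time scales \cite{KT}. Global results for coupled schemes exist for discounted Markov decision processes \cite{FYW} and for regular Markovian diffusion problems \cite{ZL}. Finally, \cite{HNO} bounds the error of a deep SMP solver by its loss, which is a different question from whether training makes the loss small. None of these results covers the loop of \cite{W}.

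We answer both questions for a function space version of the loop, given in Definition \ref{def:alg}. Let the relative risk aversion take values in $[a,b]$, where $0\le a\le1\le b$, and let $\alpha_n,\eta_n\in[0,1]$ be the learning rates of the adjoint and of the control. Imagine that each substep were either carried out in full or skipped, with its learning rate as the probability of being carried out. Let $N_n$ count the control updates among the first $n$ steps that would then use a fresh adjoint. The law of $N_n$ depends on the schedules only. Theorem \ref{thm:main} states that, in every market with finite value, the mean optimality gap of the actual algorithm is at most
\begin{equation}\label{eq:intro}
\min\Big\{\EE\big[(1-a/b)^{N_n}\big],\ \frac{b}{b+\EE[N_n]}\Big\}
\end{equation}
times an initial distance. Whether or not that distance is finite, the expected utility converges to the optimum almost surely as soon as $\sum\alpha_n=\sum\eta_n=\infty$. Thus the adjoint may learn arbitrarily more slowly than the control, and the rates need not decay. Conversely, if one of the two series converges, the algorithm fails in a Black--Scholes market (Theorem \ref{thm:necessary}). If $a$ is the infimum of the relative risk aversion, Black--Scholes markets also show that \eqref{eq:intro} is sharp: up to squaring and a constant for $a>0$, and up to a factor $8$ for $a=0$ and large $\EE[N_n]$ (Corollary \ref{cor:sharp}).

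The main observation is that an outdated adjoint need not be treated as a perturbation of the correct one. In a suitable parametrization, it encodes a pathwise minorant of the utility function throughout training, however far it lags behind. Averaging surrogates in this way is the idea behind the incremental EM algorithm \cite{NH} and incremental majorization--minimization \cite{Ma}. We also use the idea of relative smoothness and relative strong convexity \cite{BBT,LFN}, although our control step is not a Bregman proximal step. What connects these ideas to the Hamiltonian is Lemma \ref{lem:key}, a power version of the supermartingale property of the num\'eraire portfolio \cite{KK}.

Section \ref{sec:setting} contains the model and the algorithm. We prove convergence in Section \ref{sec:conv} and the lower bounds in Section \ref{sec:sharp}. Section \ref{sec:epochs} treats finite scenario trees, on which the algorithm can be run exactly, and Section \ref{sec:concl} concludes.

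\section{The Utility Maximization Problem and the Single-Loop Algorithm}\label{sec:setting}

\subsection{The Market Model and the Utility Function}

Let $B$ be an $m$-dimensional Brownian motion on $[0,T]$ with augmented filtration $(\F_t)$. The interest rate $r$, the drift $\mu$ and the invertible volatility matrix $\sigma$ are progressively measurable, and $\theta:=\sigma^{-1}(\mu-r\one)$. We require only $\int_0^T(|r|+|\theta|^2)\,dt<\infty$ a.s. Let $K\subseteq\R^m$ be closed and convex with $0\in K$. The set $\A$ consists of all $K$-valued progressively measurable $\pi$ whose exposure $u:=\sigma^\intercal\pi$ satisfies $\int_0^T|u|^2dt<\infty$ a.s. Unlike \cite{W}, we impose no moment condition on $\pi$. Indices on $\pi$ carry over to $u$. The wealth process is the positive solution to
\[
dX^\pi=X^\pi\big[(r+u\cdot\theta)\,dt+u\cdot dB\big],\qquad X^\pi(0)=x_0>0 .
\]
A utility function is a strictly increasing, strictly concave $U\in C^2((0,\infty))$. We put
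\[
\gamma(x):=-\frac{xU''(x)}{U'(x)},\qquad \varphi(x):=xU'(x),\qquad J(\pi):=\E\big[U(X^\pi(T))\big],\qquad V:=\sup_{\pi\in\A}J(\pi),
\]
where $J(\pi):=-\infty$ if the negative part is not integrable.

\begin{assumption}\label{ass}
There are constants $0\le a\le1\le b<\infty$ with $a\le\gamma\le b$. Moreover, $V<\infty$, and the initial strategy $\pi_0\in\A$ satisfies $J(\pi_0)>-\infty$.
\end{assumption}

The condition on $U$ just says that $\gamma$ is bounded, since $a=0$ is allowed. The logarithmic and power utility functions in \cite{W} satisfy it with $b=1$. To measure distances, we define for $x,y>0$
\[
\delta(x,y):=\int_y^x(x-s)\frac{U'(s)}{s}\,ds\ge0,\qquad
\ell(x,y):=x\int_y^x\frac{U'(s)}s\,ds=U(x)-U(y)+\delta(x,y).
\]
For strategies with finite expected utility, let
\[
L(\pi,\pi'):=\E\big[\ell(X^\pi(T),X^{\pi'}(T))\big]\in\big[J(\pi)-J(\pi'),\infty\big].
\]
For example, $L(\pi,\pi')=\E[X^\pi(T)/X^{\pi'}(T)]-1$ if $U=\log$.

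\subsection{Formulation of the Single-Loop Primal SMP Algorithm}

With the sign convention of \cite{W}, the adjoint equation for $\pi$ is
\begin{equation}\label{eq:adj}
dp=-\big[(r+u\cdot\theta)p+u\cdot q\big]dt+q\cdot dB,\qquad p(T)=-U'(X^\pi(T)).
\end{equation}
The SMP asks that $\pi$ minimize $\pi^\intercal\sigma(p\theta+q)$ over $K$. As in \cite{W}, we run the dynamics in \eqref{eq:adj} forward and regard the terminal condition as a training target. The trainable quantities are a number $y>0$ and a progressively measurable $h$ with $\int_0^T|h|^2dt<\infty$ a.s., which enter through
\begin{equation}\label{eq:ansatz}
p(0)=-y,\qquad q=p\,(h-b\,u).
\end{equation}
This is the homothetic form familiar from power utility with relative risk aversion $b$, cf.\ \cite{HIM}, but we use it for general $U$. By the product rule,
\begin{equation}\label{eq:M}
M^{\pi,y,h}:=-pX^\pi=x_0y\,\mathcal E\Big(\int_0^\cdot\zeta\cdot dB\Big),\qquad \zeta:=h-(b-1)u ,
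\end{equation}
and the terminal condition reads $M^{\pi,y,h}(T)=\varphi(X^\pi(T))$. Given $\pi$ and an integrable $\F_T$-measurable $\xi>0$, the martingale representation theorem yields exactly one pair $(y,h)$ with $M^{\pi,y,h}(t)=\E[\xi|\F_t]$. We say that this pair \emph{represents} $\xi$ for $\pi$.

A \emph{mini-batch with learning rate} $\alpha_n\in[0,1]$ is a weight $A_n=A_n^{(I_n)}$ of the following kind. The indices $I_0,I_1,\dots$ take finitely many values each, and are independent of each other and of the market. Each $A_n^{(i)}$ is $\F_T$-measurable with values in $[0,1]$, and
\begin{equation}\label{eq:unbiased}
\sum_i\mathrm{Prob}(I_n=i)\,A_n^{(i)}=\alpha_n\quad\text{a.s.}
\end{equation}
For instance, partition the paths into $S$ measurable cells and let $A_n$ be the indicator of $k$ cells drawn uniformly without replacement. Then $\alpha_n=k/S$. The full batch $A_n\equiv\alpha_n$ is another example. We write $\E$ for the expectation with the indices held fixed and $\EE$ for the overall expectation.

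\begin{definition}\label{def:alg}
Let $(\alpha_n)$ and $(\eta_n)$ be deterministic sequences in $[0,1]$, and write $X_n:=X^{\pi_n}(T)$. The \emph{single-loop primal SMP algorithm} starts from $\pi_0$ and the pair $(y_0,h_0)$ representing $\xi_0:=\varphi(X_0)$ for $\pi_0$. Training step $n\ge0$ has two substeps.
\begin{enumerate}
\item \emph{Control.} With $\Pi$ denoting the Euclidean projection onto $\sigma^\intercal(t)K$, let
\begin{equation}\label{eq:control}
u_{n+1}:=\Pi\Big(u_n+\frac{\eta_n}{b}\,(\theta+h_n-b\,u_n)\Big).
\end{equation}
\item \emph{BSDE.} Simulate the adjoint with the new control and the old parameters, which gives $\widehat\xi_n:=M^{\pi_{n+1},y_n,h_n}(T)$. Let $(y_{n+1},h_{n+1})$ represent, for $\pi_{n+1}$,
\begin{equation}\label{eq:bsde}
\xi_{n+1}:=\widehat\xi_n-A_n\big(\widehat\xi_n-\varphi(X_{n+1})\big).
\end{equation}
\end{enumerate}
\end{definition}

If $r$ is deterministic and $\pi_0=0$, the initialization is explicit, with $h_0=0$.

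\begin{remark}\label{rem:compare}
Substep 1 is a preconditioned projected gradient step on the control loss of \cite{W}. Indeed, $\pi_{n+1}(t)$ minimizes
\[
\eta_n\,\pi^\intercal\sigma(p_n\theta+q_n)+\tfrac b2\,|p_n|\,|\sigma^\intercal(\pi-\pi_n)|^2
\]
over $K$. Substep 2 moves $p(T)$ by the negative $L^2$-gradient of the batch loss $\frac12\E[A_n|p(T)+U'(X_{n+1})|^2]$. In the square-integrable case, this is an ordinary gradient step on $\frac12\E[A_n|M(T)-\varphi(X_{n+1})|^2]$ in the initial value and the integrand of the martingale $M$. We thus keep the alternation, the losses, the mini-batches for the BSDE and the two schedules of \cite[Algorithm 1]{W}. We do not model the neural networks or the Adam optimizer. The control step is pointwise and explicit, so we apply it on all paths.
\end{remark}

\begin{remark}
The term $-bu$ in \eqref{eq:ansatz} is not present in \cite{W}, and arbitrary schedules cannot work without it. Take $U=\log$, constant coefficients and $K=\R^m$. The exact adjoint has $q/p=-u$. If this quotient is frozen during $k$ control steps of size $\eta$, then $u-\theta$ is multiplied by $1-k\eta$. Alternating such blocks with exact BSDE steps diverges whenever $k\eta>2$.
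\end{remark}

\subsection{The Effective Number of Iterations}

For a real sequence $(z_n)$, its \emph{running average} is defined by
\[
\ol z_0:=z_0,\qquad \ol z_{n+1}:=(1-\alpha_n)\ol z_n+\alpha_nz_{n+1}.
\]
Let $N_0:=N_0':=0$. Using independent coins, set $N_{n+1}:=N_n'+1$ with probability $\eta_n$, and $N_{n+1}:=N_n$ otherwise. Then set $N_{n+1}':=N_{n+1}$ with probability $\alpha_n$, and $N'_{n+1}:=N_n'$ otherwise. The quantities $\lambda_n(s):=\EE[s^{N_n}]$ and $\nu_n:=\EE[N_n]$ satisfy $\lambda_0=1$, $\nu_0=0$ and
\begin{equation}\label{eq:rec}
\lambda_{n+1}(s)=(1-\eta_n)\lambda_n(s)+\eta_n\,s\,\ol\lambda_n(s),\qquad
\nu_{n+1}=(1-\eta_n)\nu_n+\eta_n(\ol\nu_n+1).
\end{equation}

\begin{lemma}\label{lem:count}
\begin{enumerate}[(i)]
\item If $\sum\alpha_n=\sum\eta_n=\infty$, then $\nu_n\to\infty$. Otherwise, $\inf_n\lambda_n(s)>0$ for every $s\in(0,1)$.
\item For constant rates $\alpha,\eta\in(0,1]$ and $\kappa\in[0,1]$,
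\[
(1-\kappa)^{1+n\min\{\alpha,\eta\}}\le\lambda_n(1-\kappa)\le\Big(1-\kappa\frac{\alpha\eta}{\alpha+\eta}\Big)^n .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We always have $N_n-N_n'\in\{0,1\}$. Hence $N_n$ is nondecreasing, and it is unbounded exactly when both kinds of coins succeed infinitely often. Now (i) follows from the Borel--Cantelli lemmas.

Moreover, $N_n$ exceeds the number of successes of either kind by at most $1$, so Jensen's inequality gives the lower bound in (ii). For the upper bound, let $c:=\kappa\alpha\eta/(\alpha+\eta)$ and $s:=1-\kappa$, and note that $s\le(1-c/\eta)(1-c/\alpha)$. Using this and \eqref{eq:rec}, the two inequalities $\lambda_n(s)\le(1-c)^n$ and $s\ol\lambda_n(s)\le(1-c/\eta)(1-c)^n$ follow together by induction.
\end{proof}

\section{A Convergence Theorem for Arbitrary Learning Rate Schedules}\label{sec:conv}

\subsection{Pathwise Bounds Preserved by the Algorithm}

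Let $\psi_c(x):=\int_1^xs^{-c}ds$ be the normalized utility function with constant relative risk aversion $c$. For each $x>0$, it is nonincreasing in $c$.

\begin{lemma}\label{lem:elem}
If $a\le\gamma\le b$ with $0\le a\le 1\le b$, then for all $x,y,z>0$:
\begin{enumerate}[(i)]
\item $|\varphi(x)-\varphi(1)|\le b\,|U(x)-U(1)|$,
\item $\varphi(y)\psi_b(x/y)\le U(x)-U(y)\le\varphi(y)\psi_a(x/y)$,
\item $\ell(x,z)\le\ell(x,y)+b^{-1}xU'(y)\big((y/z)^b-1\big)$,
\item $\varphi(x)\log(x/y)\le\ell(x,y)\le xU'(y)\psi_{1+a}(x/y)$,
\item $a\,\delta(x,y)\le U'(y)(x-y)-U(x)+U(y)\le b\,\delta(x,y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from $|\varphi'|=|1-\gamma|U'\le bU'$. For $s\ge y$, we have $(y/s)^bU'(y)\le U'(s)\le(y/s)^aU'(y)$, and both inequalities are reversed for $s\le y$. Integrating from $y$ against $ds$ or $ds/s$ gives (ii), (iii) and the upper bound in (iv). The lower bound in (iv) follows by comparing $U'(s)$ with $U'(x)$. By Taylor's formula, the middle term in (v) equals $\int_y^x(x-s)\gamma(s)U'(s)s^{-1}ds$.
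\end{proof}

The next lemma contains everything that the error bound needs from the market. The adjoint in it is arbitrary and need not be close to the solution of \eqref{eq:adj}.

\begin{lemma}\label{lem:key}
Let $(y,h)$ represent an integrable $\xi>0$ for $\pi\in\A$. Let $\pi^+$ result from \eqref{eq:control} with rate $\eta\in(0,1]$, and put
\[
R:=b/\eta,\qquad\rho:=X^{\pi^+}(T)/X^\pi(T),\qquad\widehat\xi:=M^{\pi^+,y,h}(T).
\]
Then $\pi^+\in\A$, and
\begin{gather}
\E\Big[\xi\,\rho^{-R}\,\frac{X^{\pi'}(T)}{X^\pi(T)}\Big]\le\E[\xi]\qquad\text{for every }\pi'\in\A,\label{eq:key1}\\
\widehat\xi\ge\xi\rho^{1-b},\qquad \E[\widehat\xi\,]\le\E[\xi].\label{eq:key2}
\end{gather}
If $R>1$ and equality holds in \eqref{eq:key1} for $\pi'=\pi$, then $\pi^+=\pi$ a.e.
\end{lemma}
\begin{proof}
Let $M:=M^{\pi,y,h}$, $g:=\theta+h-bu=\theta+\zeta-u$, $d:=u^+-u$ and $d'=u'-u$. The projection depends measurably on its argument and on $\sigma$, and $|d|\le|g|/R$. Thus $\pi^+\in\A$. The vector $v:=g-Rd$ is normal to $\sigma^\intercal K$ at $u^+$, so that
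\[
v\cdot(d'-d)\le0\qquad\text{and}\qquad v\cdot d\ge0 .
\]
We have
\begin{equation}\label{eq:logratio}
\log\frac{X^{\pi'}}{X^\pi}=\int_0^\cdot d'\cdot dB+\int_0^\cdot\Big(d'\cdot(\theta-u)-\frac12|d'|^2\Big)dt ,
\end{equation}
and likewise for $\pi^+$. For $\beta\ge0$, this and \eqref{eq:M} give
\[
M\,\frac{X^{\pi'}}{X^\pi}\Big(\frac{X^{\pi^+}}{X^\pi}\Big)^{-\beta}
=\E[\xi]\;\mathcal E\Big(\int_0^\cdot(\zeta+d'-\beta d)\cdot dB\Big)\exp\Big(\int_0^\cdot D_\beta\,dt\Big),
\]
where
\[
D_\beta=(d'-\beta d)\cdot g-\beta\,d\cdot d'+\tfrac12\beta(\beta+1)|d|^2 .
\]
For $\beta=R$, we insert $g=Rd+v$ and find
\[
D_R=v\cdot(d'-d)-(R-1)\big(v\cdot d+\tfrac R2|d|^2\big)\le0 .
\]
A stochastic exponential is a supermartingale, so \eqref{eq:key1} and the statement on equality follow. For $\beta=b-1$ and $\pi'=\pi$, we get $D_{b-1}=-(b-1)\big(v\cdot d+(R-\frac b2)|d|^2\big)\le0$. In this case, $\E[\xi]$ times the stochastic exponential is $M^{\pi^+,y,h}$. This proves \eqref{eq:key2}.
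\end{proof}

We write $\rho_n:=X_{n+1}/X_n$. If $\eta_n=0$, then $\rho_n=1$ and $\widehat\xi_n=\xi_n$, so \eqref{eq:key2} still holds. Define
\[
w_0:=X_0^bU'(X_0),\qquad w_{n+1}:=(1-A_n)w_n+A_nX_{n+1}^bU'(X_{n+1}),\qquad f_n:=\EE[\varphi(X_n)].
\]
The variables $\xi_n$, $\widehat\xi_n$, $w_n$ and $X_{n+1}$ depend only on the indices $I_0,\dots,I_{n-1}$. By \eqref{eq:unbiased}, a factor $A_n$ in front of such a variable can be replaced by $\alpha_n$ under $\EE$. Hence \eqref{eq:bsde}, \eqref{eq:key2} and induction show that
\begin{equation}\label{eq:shadow}
\xi_n\ge w_nX_n^{1-b}\qquad\text{and}\qquad\EE[\xi_n]\le\ol f_n
\end{equation}
as long as the iterates are defined. No bound on $\gamma$ is used here.

We do not claim that $J(\pi_n)$ is monotone. However, it has a monotone lower bound.

\begin{lemma}\label{lem:mono}
Under Assumption \ref{ass}, all iterates are defined, and $U(X_n)$ and $\varphi(X_n)$ are integrable. There are integrable $Z_n$ such that, for every outcome of the batch indices,
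\begin{equation}\label{eq:mono}
J(\pi_0)\le\E[Z_n]\le\E[Z_{n+1}]\le J(\pi_{n+1}).
\end{equation}
Moreover, $J_n:=\EE[J(\pi_n)]$ satisfies $\ol J_n\le\EE[Z_n]\le J_{n+1}$. In particular, $\ol J_n$ is nondecreasing.
\end{lemma}
\begin{proof}
Let $Z_0:=U(X_0)$ and $Z_{n+1}:=(1-A_n)\widehat Z_n+A_nU(X_{n+1})$, where
\[
\widehat Z_n:=Z_n+\frac{\xi_n-\widehat\xi_n}{b-1}\quad\text{if }b>1,\qquad
\widehat Z_n:=Z_n+\xi_n\log\rho_n\quad\text{if }b=1 .
\]
We show by induction that $Z_n$ and $\xi_n$ are integrable and that
\begin{equation}\label{eq:minorant}
U(x)\ge Z_n+\xi_n\psi_b(x/X_n)\qquad\text{for all }x>0 .
\end{equation}
For $n=0$, this is Lemma \ref{lem:elem} (i) and (ii). Suppose that it holds for $n$. We claim that
\begin{equation}\label{eq:minorant2}
U(x)\ge\widehat Z_n+\widehat\xi_n\psi_b(x/X_{n+1})\qquad\text{for all }x>0 .
\end{equation}
For $b=1$, we have $\widehat\xi_n=\xi_n$, and the right-hand sides of \eqref{eq:minorant} and \eqref{eq:minorant2} agree. For $b>1$, the first exceeds the second by $(\widehat\xi_nX_{n+1}^{b-1}-\xi_nX_n^{b-1})x^{1-b}/(b-1)$, which is nonnegative by \eqref{eq:key2}. This proves the claim. Taking $x=X_{n+1}$ gives
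\[
\widehat Z_n\le Z_{n+1}\le U(X_{n+1}).
\]
Next, $\widehat Z_n-Z_n$ is bounded below by an integrable variable with nonnegative mean. For $b>1$, this follows from \eqref{eq:key2}. For $b=1$ and $\eta_n>0$, it follows from $\log\rho_n\ge(1-\rho_n^{-R})/R$ and \eqref{eq:key1} with $\pi'=\pi_n$; for $\eta_n=0$ it is trivial. Hence $J(\pi_{n+1})>-\infty$, and $V<\infty$ makes $U(X_{n+1})$ integrable. So are $\widehat Z_n$, $Z_{n+1}$ and, by Lemma \ref{lem:elem} (i), $\varphi(X_{n+1})$ and $\xi_{n+1}$. We also obtain \eqref{eq:mono}.

Now multiply \eqref{eq:minorant2} by $1-A_n$, multiply the inequality $U(x)\ge U(X_{n+1})+\varphi(X_{n+1})\psi_b(x/X_{n+1})$ by $A_n$, and add. This is \eqref{eq:minorant} for $n+1$. Finally, $\EE[Z_{n+1}]\ge(1-\alpha_n)\EE[Z_n]+\alpha_nJ_{n+1}$, which gives $\EE[Z_n]\ge\ol J_n$ by induction.
\end{proof}

We will also use the following standard fact. If $W$ is a Brownian motion and $Y=\mathcal E(\int_0^\cdot z\cdot dW)$, then
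\begin{equation}\label{eq:entropy}
\frac12\,\E\Big[\int_0^T|z|^2dt\Big]\le-\E[\log Y(T)].
\end{equation}
Indeed, let $\tau\le T$ be a stopping time for which $\int_0^\tau|z|^2dt$ is bounded. The supermartingale property and Jensen's inequality give $\E[\log Y(T)]\le\E[\log Y(\tau)]=-\frac12\E[\int_0^\tau|z|^2dt]$, and we let $\tau$ increase to $T$.

\subsection{The Main Result}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, and run the algorithm of Definition \ref{def:alg} with arbitrary schedules and mini-batches.
\begin{enumerate}[(i)]
\item For every $\pi\in\A$ with $J(\pi)\ge J(\pi_0)$ and $L(\pi,\pi_0)<\infty$, and every $n$,
\begin{equation}\label{eq:main}
J(\pi)-\EE[J(\pi_n)]\le\min\Big\{\lambda_n\Big(1-\frac ab\Big),\ \frac b{b+\nu_n}\Big\}\,L(\pi,\pi_0).
\end{equation}
\item If $\sum\alpha_n=\sum\eta_n=\infty$, then $J(\pi_n)\to V$ almost surely and in mean.
\item If $\pi^*$ is optimal and $L(\pi^*,\pi_0)<\infty$, then
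\[
\EE\Big[\varphi\big(X^{\pi^*}(T)\big)\int_0^T|\sigma^\intercal(\pi_n-\pi^*)|^2dt\Big]\le2\,\lambda_n\Big(1-\frac ab\Big)L(\pi^*,\pi_0).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We proceed in four steps.

\medskip\noindent\textit{Step 1. A recursion for a majorant of the distance.}
Fix $\pi$ as in (i) and let $X:=X^\pi(T)$. Define
\[
\Gamma_0:=\ell(X,X_0)-\tfrac1bXU'(X_0),\qquad
\Gamma_{n+1}:=(1-A_n)\Gamma_n+A_n\Big(\ell(X,X_{n+1})-\tfrac1bXU'(X_{n+1})\Big).
\]
On each path, $\Gamma_n$ and $w_n$ are convex combinations with the same weights. Lemma \ref{lem:elem} (iii) therefore gives
\[
\ell(X,z)\le\Gamma_n+\tfrac1bXw_nz^{-b}\qquad\text{for all }z>0 .
\]
Let $\Lambda_n$ and $\widehat\Lambda_n$ be the values of the right-hand side at $z=X_n$ and $z=X_{n+1}$. Then $\Lambda_0=\ell(X,X_0)$ and $\Lambda_{n+1}=(1-A_n)\widehat\Lambda_n+A_n\ell(X,X_{n+1})$, so that
\begin{equation}\label{eq:sandwich}
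U(X)-U(X_{n+1})\le\ell(X,X_{n+1})\le\Lambda_{n+1}\le\widehat\Lambda_n .
\end{equation}
If $\eta_n>0$ and $R=b/\eta_n$, concavity of $t\mapsto t^{\eta_n}$ yields $\rho_n^{-b}\le1-\eta_n+\eta_n\rho_n^{-R}$. Together with $w_nX_n^{-b}\le\xi_n/X_n$ from \eqref{eq:shadow}, we obtain
\begin{equation}\label{eq:pointwise}
\widehat\Lambda_n\le(1-\eta_n)\Lambda_n+\eta_n\Big(\Gamma_n+\frac1b\,\xi_n\rho_n^{-R}\frac X{X_n}\Big).
\end{equation}
If $\eta_n=0$, then $\widehat\Lambda_n=\Lambda_n$.

All these variables are integrable. Suppose that $\Lambda_j$ and $\ell(X,X_j)$ are integrable for $j\le n$. Then so are $\delta(X,X_j)$ and, by Lemma \ref{lem:elem} (v), $XU'(X_j)$. Hence $\Gamma_n$ is integrable. By \eqref{eq:key1}, so is the right-hand side of \eqref{eq:pointwise}, and \eqref{eq:sandwich} completes the induction.

Put $\mathcal L_n:=\EE[\Lambda_n]$ and $G_n:=J(\pi)-J_n$, so that $G_n\le\EE[\ell(X,X_n)]\le\mathcal L_n$. By the definition of $\Gamma_n$ and \eqref{eq:shadow}, the number $\EE[\Gamma_n]+\EE[\xi_n]/b$ is at most the $n$th running average of the sequence
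\[
\EE\Big[\ell(X,X_j)-\frac1bU'(X_j)(X-X_j)\Big],\qquad j\ge0 .
\]
Lemma \ref{lem:elem} (v) states that $U'(y)(x-y)\ge a\,\ell(x,y)+(1-a)(U(x)-U(y))$. Thus the $j$th term of this sequence is at most $(1-\frac ab)\mathcal L_j-\frac{1-a}bG_j$. Taking expectations in \eqref{eq:sandwich} and \eqref{eq:pointwise} and using \eqref{eq:key1}, we arrive at
\begin{equation}\label{eq:master}
\mathcal L_{n+1}\le(1-\eta_n)\mathcal L_n+\eta_n\Big[\Big(1-\frac ab\Big)\ol{\mathcal L}_n-\frac{1-a}b\,\ol G_n\Big],\qquad\mathcal L_0=L(\pi,\pi_0).
\end{equation}

\medskip\noindent\textit{Step 2. Comparison with the effective number of iterations.}
Fix $n$. Since $L(\pi,\pi_0)\ge G_0\ge0$, we may assume that $n\ge1$ and $G_n>0$. Lemma \ref{lem:mono} gives $\ol G_j\ge\ol G_{n-1}\ge G_n$ for $j<n$. So we may drop the last term of \eqref{eq:master} at the indices $j<n$. The remaining coefficients are nonnegative, and induction with \eqref{eq:rec} gives
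\[
G_n\le\mathcal L_n\le\lambda_n(1-a/b)\,\mathcal L_0 .
\]
Assumption \ref{ass} also holds with $a=0$, and $\mathcal L_j$ does not depend on $a$. Hence, for $j<n$,
\[
\mathcal L_{j+1}\le(1-\eta_j)\mathcal L_j+\eta_j\big(\ol{\mathcal L}_j-G_n/b\big).
\]
Induction with \eqref{eq:rec} now gives $G_n\le\mathcal L_n\le\mathcal L_0-\nu_nG_n/b$. This proves (i).

\medskip\noindent\textit{Step 3. Convergence without a moment condition.}
Let both series diverge, so that $\nu_n\to\infty$. Take any $\pi\in\A$ with $J(\pi)>-\infty$. For $k\ge2$, let $\pi^{(k)}$ follow $\pi$ until $X^\pi/X^{\pi_0}$ reaches $k$, and follow $\pi_0$ afterwards. Its terminal wealth $X^{(k)}$ is at most $kX_0$, so Lemma \ref{lem:elem} (iv) gives
\[
L(\pi^{(k)},\pi_0)\le k\log k\;\E[\varphi(X_0)]<\infty .
\]
Therefore $\liminf_nJ_n\ge J(\pi^{(k)})$. This follows from (i) if $J(\pi^{(k)})\ge J(\pi_0)$, and from \eqref{eq:mono} otherwise. Moreover, $X^{(k)}\ge\min\{X^\pi(T),X_0\}$, and a.s.\ $X^{(k)}=X^\pi(T)$ for large $k$. Fatou's lemma yields $\liminf_kJ(\pi^{(k)})\ge J(\pi)$. Thus $J_n\to V$.

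As $\sum\alpha_n=\infty$, also $\ol J_n\to V$, and so $\EE[Z_n]\to V$. By \eqref{eq:mono}, the random sequence $\E[Z_n]$ is nondecreasing and bounded by $V$. It therefore converges to $V$ almost surely, and so does $J(\pi_n)$.

\medskip\noindent\textit{Step 4. Convergence of the controls.}
Let $X^*:=X^{\pi^*}(T)$, and apply Lemma \ref{lem:key} to $\pi^*$, $\xi:=\varphi(X^*)$ and $\eta=\frac12$. Optimality, Lemma \ref{lem:elem} (ii) and $\psi_b\ge\psi_{R+1}$ give
\[
0\ge J(\pi^+)-J(\pi^*)\ge\tfrac1R\,\E\big[\xi(1-\rho^{-R})\big].
\]
Thus equality holds in \eqref{eq:key1} for $\pi'=\pi^*$, and $\pi^+=\pi^*$. This means that $\theta+\zeta-u^*$ is normal to $\sigma^\intercal K$ at $u^*$.

Let $\Q$ have density $\xi/\E[\xi]$, so that $W:=B-\int_0^\cdot\zeta\,dt$ is a $\Q$-Brownian motion. By \eqref{eq:logratio} and normality,
\[
X_n/X^*\le\mathcal E\Big(\int_0^\cdot(u_n-u^*)\cdot dW\Big)(T).
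\]
Now \eqref{eq:entropy} under $\Q$ and Lemma \ref{lem:elem} (iv) give
\[
\frac12\,\E\Big[\xi\int_0^T|u_n-u^*|^2dt\Big]\le\E\big[\xi\log(X^*/X_n)\big]\le\E[\ell(X^*,X_n)].
\]
For $\pi=\pi^*$, all $G_j$ are nonnegative. So \eqref{eq:master} yields $\EE[\ell(X^*,X_n)]\le\mathcal L_n\le\lambda_n(1-a/b)\mathcal L_0$ for every $n$.
\end{proof}

\begin{remark}
Constant learning rates leave no residual error because the adjoint keeps, for each path, a minorant built from the earlier visits to that path. This is the variance reduction known from \cite{Ma}. For $A_n\equiv1$, the adjoint is exact at every step, and \eqref{eq:rec} gives $\lambda_n(1-a/b)=\prod_{j<n}(1-\eta_ja/b)$.
\end{remark}

\begin{remark}\label{rem:errors}
The bound tolerates one-sided errors. Suppose that the targets $\varphi(X_n)$ in the initialization and in \eqref{eq:bsde} are replaced by variables $\widetilde\varphi_n\ge\varphi(X_n)$. Let these be chosen before the batch is drawn, with $\EE[\widetilde\varphi_n-\varphi(X_n)]\le\eps$. Then \eqref{eq:shadow} holds with $\ol f_n+\eps$ in place of $\ol f_n$. Step 1 goes through, with the integrability of $U(X_{n+1})$ now coming from \eqref{eq:sandwich} and $V<\infty$, and the bracket in \eqref{eq:master} increases by $\eps/b$. If $a>0$ and $\pi^*$ is as in (iii), we compare $\mathcal L_n-\eps/a$ with \eqref{eq:rec} and find
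\[
V-\EE[J(\pi_n)]\le\lambda_n(1-a/b)\,L(\pi^*,\pi_0)+\eps/a .
\]
\end{remark}

\subsection{A Dimension-Free Constant for Bounded Coefficients}

The market enters \eqref{eq:main} only through $L(\pi,\pi_0)$. We now bound this quantity under a condition which holds, in particular, for the bounded and strongly non-degenerate coefficients considered in \cite{W}. The proof is a version of the argument for reverse H\"older inequalities, cf.\ \cite{Ka}.

\begin{corollary}\label{cor:bounded}
Let $a\le\gamma\le b$ with $0<a\le1\le b$, and let $\pi_0=0$. Suppose that $\int_0^T|r|\,dt\le\Theta$ and $\int_0^T|\theta|^2dt\le\Theta$ a.s.\ for a constant $\Theta$. Then Assumption \ref{ass} holds, and there is a constant $C$ depending only on $a$, $b$ and $\Theta$ such that
\[
V-\EE[J(\pi_n)]\le C\,x_0U'(x_0)\,\lambda_n(1-a/b)\qquad\text{for all }n .
\]
\end{corollary}
\begin{proof}
Let $c:=\min\{a,\frac12\}$, and let $\Q$ have density $\mathcal E(-\int_0^\cdot\theta\cdot dB)(T)$. Every discounted wealth process $\widetilde X$ is a positive $\Q$-supermartingale. For a stopping time $\varsigma\le T$, put $\varrho:=\widetilde X(T)/\widetilde X(\varsigma)$, and let a subscript $\varsigma$ denote conditioning on $\F_\varsigma$. The conditional density of $\mathbb P$ with respect to $\Q$ has conditional $L^{2/c}(\Q)$-norm at most $e^{\Theta/c}$. H\"older's inequality therefore gives, for every $F\in\F_T$,
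\begin{equation}\label{eq:holder}
\E_\varsigma[\varrho^{1-c}\one_F]\le e^{\Theta/c}\,\big(\E^\Q_\varsigma[\varrho\one_F]\big)^{1-c}\,\Q_\varsigma(F)^{c/2}.
\end{equation}
Taking $\varsigma=0$ and $F=\Omega$, and using Lemma \ref{lem:elem} (ii) with $\psi_a\le\psi_c$, we get $V<\infty$. Also $J(0)>-\infty$, since $X_0\ge x_0e^{-\Theta}$.

Let $J(\pi)\ge J(0)$, let $Y(t):=\E[U(X^\pi(T))|\F_t]$, and define
\[
\tau:=\inf\{t:Y(t)\le U(e^{-\Theta}X^\pi(t))\}\wedge T,\qquad\pi':=\pi\one_{[0,\tau]}.
\]
Then $U(X^{\pi'}(T))\ge Y(\tau)$, so $J(\pi')\ge J(\pi)$. Considering $\{\varsigma<\tau\}$ and $\{\varsigma\ge\tau\}$ separately, we also see that
\[
\E_\varsigma\big[U(X^{\pi'}(T))\big]\ge U\big(e^{-\Theta}X^{\pi'}(\varsigma)\big)\qquad\text{for every }\varsigma .
\]
From now on, let $\widetilde X$ belong to $\pi'$. By Lemma \ref{lem:elem} (ii), the last inequality implies $\E_\varsigma[\varrho^{1-c}]\ge e^{-2\Theta}$.

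Define $k>1$ by $k^{-c/2}=\frac12e^{-2\Theta-\Theta/c}$, and let $F$ be the event that $\widetilde X$ reaches $k\widetilde X(\varsigma)$ on $[\varsigma,T]$. Optional stopping gives
\[
k\,\Q_\varsigma(F)+\E^\Q_\varsigma[\varrho\one_{F^c}]\le1 .
\]
Adding \eqref{eq:holder} for $F$ and for $F^c$, we find $2k^{-c/2}\le k^{-c/2}+(\E^\Q_\varsigma[\varrho\one_{F^c}])^{1-c}$. The last two inequalities show that $\Q_\varsigma(F)\le k^{-1-2\beta}$ for some $\beta>0$ depending only on $a$ and $\Theta$. Applying this at the successive hitting times of the levels $k^jx_0$, we obtain
\[
\Q\big(\max\nolimits_t\widetilde X(t)\ge k^jx_0\big)\le k^{-j(1+2\beta)}.
\]
Hence $\widetilde X(T)/x_0$ is bounded in $L^{1+\beta}(\Q)$. H\"older's inequality gives $\E[X^{\pi'}(T)]\le C'x_0$ with $C'=C'(a,\Theta)$.

Finally, Lemma \ref{lem:elem} (iv), $\psi_{1+a}\le1/a$ and $U'(X_0)\le e^{b\Theta}U'(x_0)$ yield $L(\pi',0)\le a^{-1}C'e^{b\Theta}x_0U'(x_0)$. We apply \eqref{eq:main} to $\pi'$ and take the supremum over $\pi$.
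\end{proof}

\section{Sharpness of the Error Bound and of the Learning Rate Criterion}\label{sec:sharp}

For $\eps\in(0,1]$ and $k>0$, let $\mathcal M(\eps,k)$ be the Black--Scholes problem with
\[
m=T=\sigma=1,\qquad r=0,\qquad\theta=\eps,\qquad K=[-k\eps,k\eps].
\]
On these problems we use $\pi_0=0$ and the full batches $A_n\equiv\alpha_n$.

\subsection{A Lower Bound for Every Schedule}

\begin{theorem}\label{thm:lower}
Let $U$ be a utility function for which $U'(x)$ grows at most polynomially in $1/x$ as $x\searrow0$. We do not assume $\gamma\le b$. Fix $b\ge1$, the schedules, $n$, and $x_0$ with $\gamma_0:=\gamma(x_0)>0$. Put
\[
c_j:=\frac{1-\lambda_j(1-\gamma_0/b)}{\gamma_0},
\]
and let $k>\max\{1/\gamma_0,|c_0|,\dots,|c_n|\}$. Then, in $\mathcal M(\eps,k)$ and as $\eps\searrow0$,
\begin{equation}\label{eq:limits}
u_j/\eps\to c_j\quad\text{and}\quad h_j/\eps\to(b-\gamma_0)\ol c_j\qquad\text{in $\mathbb P\otimes dt$-measure, for }j\le n .
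\end{equation}
Moreover, the constant strategy $\pi:=\eps/\gamma_0$ satisfies $J(\pi)>J(\pi_0)$ for small $\eps$, and
\[
\frac{J(\pi)-J(\pi_n)}{L(\pi,\pi_0)}\longrightarrow\frac{\gamma_0}{1+\gamma_0}\,\lambda_n\Big(1-\frac{\gamma_0}b\Big)^2 .
\]
\end{theorem}
\begin{proof}
Since $|u|\le k\eps$, the terminal wealth $X$ of any strategy, its reciprocal and $(X-x_0)/\eps$ have moments of all orders that are bounded uniformly in $\eps$ and in the strategy. In particular, all iterates are defined. If $u/\eps\to c$ in measure, the wealth equation gives
\begin{equation}\label{eq:expansion}
\frac{X-x_0}\eps\to x_0\,c\,B(1)\ \text{ in every $L^p$ with $p<\infty$},\qquad\frac{\E[X-x_0]}{\eps^2}\to x_0\,c .
\end{equation}
The functions $U$, $U'$ and $\delta(\cdot,x_0)$ are polynomially bounded in $x+1/x$. The moment bounds therefore justify the Taylor expansions in $L^1$ below.

We prove \eqref{eq:limits} by induction. Suppose that $u_i/\eps\to c_i$ for $i\le j$, which is true for $j=0$. Let $z:=(b-\gamma_0)\ol c_j-(b-1)c_j$. By \eqref{eq:expansion},
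\[
w_jX_j^{1-b}=\varphi(x_0)\big(1+\eps zB(1)\big)+o(\eps)\ \text{ in }L^1,\qquad\ol f_j=\varphi(x_0)+o(\eps).
\]
By \eqref{eq:shadow}, the difference $\xi_j-w_jX_j^{1-b}$ is nonnegative and has mean $o(\eps)$. So $\xi_j$ has the same expansion in $L^1$.

Let $M_j(t):=\E[\xi_j|\F_t]$, and let $\zeta_j$ be as in \eqref{eq:M}. By Doob's inequality, the continuous martingale $(M_j-\varphi(x_0))/\eps-\varphi(x_0)zB$ tends to $0$ uniformly in probability. Hence so does its quadratic variation, which gives $\zeta_j/\eps\to z$ in measure. As $h_j=\zeta_j+(b-1)u_j$, the second limit in \eqref{eq:limits} follows. If $j<n$, the argument of the projection in \eqref{eq:control}, divided by $\eps$, tends to
\[
(1-\eta_j)c_j+\frac{\eta_j}b\big(1+(b-\gamma_0)\ol c_j\big).
\]
By \eqref{eq:rec}, this equals $c_{j+1}$, which lies in $(-k,k)$. This completes the induction.

If $u/\eps\to c$, then \eqref{eq:expansion} shows that the expected utility is $U(x_0)+\eps^2\varphi(x_0)(c-\frac12\gamma_0c^2)+o(\eps^2)$. It also gives $\E[\delta(X,x_0)]=\frac12\eps^2\varphi(x_0)c^2+o(\eps^2)$. Consequently,
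\[
\frac{J(\pi)-J(\pi_j)}{\eps^2\varphi(x_0)}\to\frac{\lambda_j(1-\gamma_0/b)^2}{2\gamma_0}\quad(j\le n),\qquad
\frac{L(\pi,\pi_0)}{\eps^2\varphi(x_0)}\to\frac1{2\gamma_0}+\frac1{2\gamma_0^2}.\qedhere
\]
\end{proof}

Fix $U$, $b$ and the schedules. The \emph{worst-case relative error} $e_n$ is the supremum of
\[
\frac{J(\pi)-\EE[J(\pi_n)]}{L(\pi,\pi_0)}
\]
over all problems and initial strategies satisfying Assumption \ref{ass}, all mini-batches with the given rates, and all $\pi$ with $J(\pi)>J(\pi_0)$ and $L(\pi,\pi_0)<\infty$.

\begin{corollary}\label{cor:sharp}
Let $b\ge1$ and $\gamma\le b$, and put $a:=\inf\gamma$.
\begin{enumerate}[(i)]
\item If $0<a\le1$, then $\frac a{1+a}\lambda_n(1-a/b)^2\le e_n\le\lambda_n(1-a/b)$ for every $n$.
\item If $a=0$, then $\frac18\frac b{b+\nu_n}\le e_n\le\frac b{b+\nu_n}$ whenever $\nu_n\ge b/\sup\gamma$.
\end{enumerate}
\end{corollary}
\begin{proof}
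The upper bounds are \eqref{eq:main}. Since $U'(x)\le U'(1)x^{-b}$ for $x\le1$, Theorem \ref{thm:lower} applies. For (i), we let $\gamma(x_0)\to a$. For (ii), continuity of $\gamma$ allows us to choose $\gamma_0=b/(2\nu_n)$. Bernoulli's inequality then gives $\lambda_n(1-\gamma_0/b)\ge1-\nu_n\gamma_0/b=\frac12$, and $\gamma_0/(1+\gamma_0)=b/(b+2\nu_n)$.
\end{proof}

\begin{remark}
Let the rates be constant and $0<a=\inf\gamma\le\min\{1,b/2\}$. By Lemma \ref{lem:count} (ii) and Corollary \ref{cor:sharp}, the number of steps that the algorithm needs for $e_n\le\eps$ is of exact order
\[
\frac ba\Big(\frac1\alpha+\frac1\eta\Big)\log\frac1\eps\qquad\text{as }\eps\searrow0 .
\]
The hypothesis $\gamma\le b$ cannot be relaxed by more than a factor $2$. If $\gamma(x_0)>2b$ and $\alpha=\eta=1$, then $N_n=n$, and the limit in Theorem \ref{thm:lower} grows exponentially in $n$.
\end{remark}

\subsection{Both Series Have to Diverge}

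In Theorem \ref{thm:lower}, the market depends on $n$. We now show that a summable schedule fails in one fixed market.

\begin{theorem}\label{thm:necessary}
Fix $b\ge1$ and the schedules. Then $J(\pi_n)\to V$ holds almost surely for all problems satisfying Assumption \ref{ass} and all mini-batches if and only if $\sum\alpha_n=\sum\eta_n=\infty$.
\end{theorem}
\begin{proof}
Sufficiency is Theorem \ref{thm:main} (ii). Suppose that one of the series converges. We take $U(x)=2\sqrt x$, $x_0=1$ and the problem $\mathcal M(\eps,3)$. Let $s:=1-1/(2b)$ and $l:=\inf_n\lambda_n(s)$, which is positive by Lemma \ref{lem:count}. Below, $\|\cdot\|$ is the norm of $L^1(\mathbb P\otimes dt)$, and constants $C$ depend on neither $n$ nor $\eps$.

\medskip\noindent\textit{Step 1. Uniform bounds for the increments.}
We have $\E[\sqrt{X_j}]\le e^{C\eps^2}$ and $|\E[\log X_j]|\le C\eps^2$. Hence \eqref{eq:shadow} and the concavity of the logarithm give $\log\E[\xi_n]-\E[\log\xi_n]\le C\eps^2$. By \eqref{eq:entropy},
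\[
\E\Big[\int_0^1\zeta_n^2\,dt\Big]\le C\eps^2 .
\]
The same bound holds for the volatility $\zeta_n^\circ$ of $M_n^\circ(t):=\E[\varphi(X_n)|\F_t]$.

Since $u_{n+1}-u_n$ is bounded, $\widehat M_n:=M^{\pi_{n+1},y_n,h_n}$ is a true martingale. This is Novikov's criterion under the measure with density $\xi_n/\E[\xi_n]$. Thus $M_{n+1}=(1-\alpha_n)\widehat M_n+\alpha_nM^\circ_{n+1}$, and comparing volatilities gives
\[
h_{n+1}-h_n=\alpha_n\frac{M_{n+1}^\circ}{M_{n+1}}\Big(\zeta^\circ_{n+1}-\zeta_n+(b-1)(u_{n+1}-u_n)\Big).
\]
By \eqref{eq:shadow} and Jensen's inequality, $M^\circ_{n+1}(t)$ and $1/M_{n+1}(t)$ are bounded in $L^4$, uniformly in $n$, $t$ and $\eps$. Using also \eqref{eq:control}, we conclude that
\begin{equation}\label{eq:increments}
\|u_{n+1}-u_n\|\le C\eps\,\eta_n,\qquad\|h_{n+1}-h_n\|\le C\eps\,\alpha_n .
\end{equation}

\medskip\noindent\textit{Step 2. The iterates stay away from the optimum.}
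Let $u^\dagger:=2\eps(1-sl)\in K$ and $v_n:=(\eps+h_n)/b$. For fixed $n$, \eqref{eq:limits} gives $u_n/\eps\to2(1-\lambda_n(s))$ and $v_n/\eps\to2(1-s\ol\lambda_n(s))$. By the $L^2$-bounds of Step 1, these limits also hold in $L^1$. Both are at most $u^\dagger/\eps$. Moreover, \eqref{eq:control} implies
\begin{equation}\label{eq:positive}
\|(u_{n+1}-u^\dagger)^+\|\le(1-\eta_n)\|(u_n-u^\dagger)^+\|+\eta_n\|(v_n-u^\dagger)^+\|.
\end{equation}
Choose $n_0$ such that the tail of the convergent series from $n_0$ on is at most $sl/(2C)$. Then choose $\eps$ such that $\|(u_{n_0}-u^\dagger)^+\|$ and $\|(v_{n_0}-u^\dagger)^+\|$ are at most $\eps sl/2$. We claim that
\[
\|(u_n-u^\dagger)^+\|\le\eps sl\qquad\text{for all }n\ge n_0 .
\]
If the series in question is $\sum\eta_n$, this follows from \eqref{eq:increments}. If it is $\sum\alpha_n$, then \eqref{eq:increments} gives the same bound for $v_n$, and \eqref{eq:positive} transfers it to $u_n$. As $2\eps-u^\dagger=2\eps sl$, we get $\|u_n-2\eps\|\ge\eps sl$ for $n\ge n_0$.

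On the other hand, every strategy satisfies
\[
J(\pi)=2e^{\eps^2/2}\,\E\Big[\mathcal E\Big(\frac12\int_0^\cdot u\,dB\Big)(1)\,\exp\Big(-\frac18\int_0^1(u-2\eps)^2dt\Big)\Big].
\]
The stochastic exponentials have mean $1$, and their reciprocals are bounded in $L^1$. So $V=2e^{\eps^2/2}$, and $J(\pi_n)\to V$ would force $u_n\to2\eps$ in measure. As $K$ is bounded, this would give $\|u_n-2\eps\|\to0$, a contradiction.
\end{proof}

\section{Scenario Trees and the Number of Epochs}\label{sec:epochs}

Section 5.1 of \cite{W} studies training on a fixed set of paths and treats the number of epochs as a hyperparameter. If the paths form a scenario tree and the batches are drawn at random, our argument bounds the number of epochs needed to solve the problem on that tree.

Let $\Omega$ consist of $S$ scenarios of positive probability, with a filtration $(\F_i)_{i=0}^T$ that runs from the trivial $\sigma$-algebra to the power set. Let $K$ be compact and convex. For $z\in K$, the gross return $Q_i(z)$ in period $i$ is $\F_i$-measurable, positive and affine in $z$. A strategy is a predictable $K$-valued sequence, and $X^\pi(T)=x_0\prod_iQ_i(\pi(i))$.

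The state of the algorithm is a strategy $\pi$ and a positive martingale $M(i)=\E[\xi|\F_i]$. For $\eta\in(0,1]$ and $R=b/\eta$, the control step chooses $\pi^+(i)$ as a maximizer over $K$ of the concave function
\begin{equation}\label{eq:oneperiod}
z\mapsto\E\Big[M(i)\,\psi_R\Big(\frac{Q_i(z)}{Q_i(\pi(i))}\Big)\Big|\F_{i-1}\Big],
\end{equation}
and keeps $\pi(i)$ if it is already a maximizer. With $\rho(i):=Q_i(\pi^+(i))/Q_i(\pi(i))$, the counterpart of holding $(y,h)$ fixed is
\[
\widehat M(0):=M(0),\qquad\frac{\widehat M(i)}{\widehat M(i-1)}:=\frac{M(i)\rho(i)^{1-b}}{\E[M(i)\rho(i)^{1-b}|\F_{i-1}]},\qquad\widehat\xi:=\widehat M(T).
\]
For $\eta=0$, nothing is changed. The initialization and the BSDE step \eqref{eq:bsde} are as before.

\begin{corollary}\label{cor:epochs}
Let $a\le\gamma\le b$ with $0\le a\le1\le b$. Then \eqref{eq:main} holds on every scenario tree. In particular, let $\eta_n\equiv1$, and let $A_n$ be the indicator of $k$ scenarios drawn uniformly without replacement. If $\pi^*$ is optimal, then after $n$ steps, that is, after $nk/S$ epochs,
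\[
V-\EE[J(\pi_n)]\le\exp\Big(-\frac ab\cdot\frac{nk}S\Big)L(\pi^*,\pi_0).
\]
In this case, every step after the first solves at most $kT$ one-period problems \eqref{eq:oneperiod}.
\end{corollary}
\begin{proof}
The proofs of Lemma \ref{lem:mono} and of \eqref{eq:main} use the market only through \eqref{eq:key1} and \eqref{eq:key2}, so we check these. The maximum of \eqref{eq:oneperiod} is nonnegative, and $\psi_b\ge\psi_R$. Hence
\[
\E[M(i)\rho(i)^{1-c}|\F_{i-1}]\le M(i-1)\qquad\text{for }c\in\{b,R\}.
\]
The case $c=b$ gives \eqref{eq:key2}. Let $\rho'(i):=Q_i(\pi'(i))/Q_i(\pi(i))$. The first-order condition for \eqref{eq:oneperiod} and the case $c=R$ give
\[
\E[M(i)\rho(i)^{-R}\rho'(i)|\F_{i-1}]\le\E[M(i)\rho(i)^{1-R}|\F_{i-1}]\le M(i-1).
\]
So $M(i)\prod_{j\le i}\rho(j)^{-R}\rho'(j)$ is a supermartingale, which yields \eqref{eq:key1}.

For $\eta_n\equiv1$ and $\alpha=k/S$, \eqref{eq:rec} gives $\lambda_n(1-\kappa)=(1-\kappa)(1-\alpha\kappa)^{n-1}\le e^{-\kappa\alpha n}$ for $n\ge1$. We take $\kappa=a/b$.

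Finally, we store $M(0)$ and the ratios $M(i)/M(i-1)$. At a node through which no sampled scenario passes, the BSDE step leaves the ratios of $\widehat M$ unchanged. Since $\rho^{1-b}\psi_b(x/\rho)=\psi_b(x)-\psi_b(\rho)$, the next objective \eqref{eq:oneperiod} at that node is an increasing affine function of the previous one. So neither the control nor the ratios change there.
\end{proof}

\section{Conclusion}\label{sec:concl}

For bounded relative risk aversion, the single-loop primal SMP algorithm of Definition \ref{def:alg} converges in all markets with finite value precisely when neither of its learning rate schedules is summable. Its error is bounded by a two-dimensional linear recursion, and the same recursion describes the iterates in a Black--Scholes market with a small risk premium. The only change needed in the parametrization of the adjoint is to let its integrand depend on the current portfolio as in \eqref{eq:ansatz}.

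Our results concern the training loop and not the networks. Apart from the one-sided errors of Remark \ref{rem:errors}, they do not cover a restricted function class, such as networks that see only the current wealth. For batches visited in a fixed cyclic order, the monotone lower bound \eqref{eq:mono} still holds, but we have not proved convergence.

\end{document}
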